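\documentclass{article}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}

\title{Rank-Constrained Approximation with Random Signs:\\
A Short Proof of the Generalized\\ Eckart-Young-Mirsky Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ui}[1]{\|#1\|_{\mathtt{UI}}}
\newcommand{\aui}[1]{\|#1\|_{\mathtt{AUI}}}
\newcommand{\fro}[1]{\|#1\|_{\mathtt{F}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eproof}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
Several methods of dimension reduction approximate a matrix $A$ by a product $BXC$ in which the unknown $X$ has low rank. Yu and Schuurmans showed that if $A$ is block diagonal relative to $B$ and $C$, one truncated singular value decomposition solves this problem under all unitarily invariant norms. We give a short proof of their theorem. Using random signs, we write the optimal residual explicitly as an average of unitary transforms of any other residual. Optimality is then the triangle inequality, and the same computation identifies all solutions. The proof uses neither the Eckart-Young-Mirsky theorem, nor Ky Fan dominance, nor any min-max principle.
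\end{abstract}

\section{Introduction}

Fitting a low dimensional subspace to data amounts to approximating the data matrix by a matrix of low rank. Truncating the singular value decomposition (SVD) gives the best such approximation in the Frobenius norm \citep{EY36}, and in fact in every unitarily invariant norm \citep{Mirsky60}. In reduced-rank regression and subspace clustering the unknown is also multiplied by fixed matrices, so that the residual becomes $A-BXC$.

For the Frobenius norm, this more general problem was solved by \citet{Sondermann86} and by \citet{FT07}. \citet{LL22} gave a shorter derivation, and \citet{CL24} corrected the accompanying minimum norm statement. For other norms the minimizer can depend on the norm \citep{YS11,WLL26}. However, \citet{YS11} found a block condition on $A$ under which the Frobenius solution is optimal for all unitarily invariant norms. This is their main theorem and the subject of our paper.

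Their proof takes the Eckart-Young-Mirsky theorem, including its uniqueness clause, as given. It applies that theorem to one diagonal block and restores the other block by Ky Fan's dominance theorem. The shortest route we can assemble from the literature instead compares singular values one at a time, as in the elementary proof of Mirsky's theorem by \citet{LS20}. That route has four parts: prove Weyl's inequality for a perturbation of rank $k$; merge the singular values of the two blocks; show that unitarily invariant norms are monotone in the singular values; and analyze the case of equality to obtain the minimum norm and uniqueness claims.

In Section~2 we replace these parts by one identity. A dimension count gives orthonormal bases in which the diagonal of a competing residual dominates the discarded singular values. Random signs then average away everything else. The singular values of the competing residual never appear. The second block needs no argument, because the signs leave it fixed, and the case of equality is read off from the same diagonal. In Section~3 we recover the closed-form solution used in subspace clustering.

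The devices we combine are classical. A null vector in the span of the leading singular vectors is the textbook tool for the spectral norm \citep[Theorem~2.4.8]{GVL13}, and orthonormal vectors chosen along a chain of subspaces appear in \citet{Wielandt55}. Extracting a diagonal by averaging is discussed by \citet{Bhatia00}. Shrinking an entry by averaging its signs is the usual proof that symmetric gauge functions are monotone \citep[Chapter~IV]{Bhatia97}. Our contribution is to join these devices into a direct proof of the whole theorem.

\textbf{Notations:} Matrices are all real or all complex, and in the real case unitary means orthogonal. We write $A^*$, $A^\dag$, $\ran A$ and $\fro{A}$ for the conjugate transpose, pseudo-inverse, range and Frobenius norm of $A$. Every random variable takes finitely many values, so an expectation $\E$ is just a convex combination.

Complete proofs of the results of Section~2 are in the appendix.

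\section{Main Results}

A norm $\ui{\cdot}$ is unitarily invariant if $\ui{UAV}=\ui{A}$ whenever $U$ and $V$ are unitary. As in \citet{YS11}, to minimize $\aui{\cdot}$ is to minimize all such norms at once.

Let $M$ have rank $r$ and a thin SVD
\begin{equation}
\label{svd}
M=\sum_{i=1}^r\sigma_iu_iv_i^*,\qquad \sigma_1\ge\dots\ge\sigma_r>0,
\end{equation}
and put $\sigma_0:=\infty$ and $\sigma_{r+1}:=0$. For $0\le k\le r$, a \emph{$k$-truncation} of $M$ is a matrix $M_{(k)}=\sum_{i\le k}\sigma_iu_iv_i^*$ obtained from some such SVD.

Now let $A,B,C$ have sizes $m\times n$, $m\times p$ and $q\times n$. Let $P:=BB^\dag$ and $Q:=C^\dag C$ be the orthogonal projections onto $\ran B$ and $\ran C^*$. From here on $M:=PAQ$, with the notation (\ref{svd}).

\medskip
\noindent\textbf{Simultaneous Block Assumption (SB):}
\[
(I-P)AQ=0\quad\text{and}\quad PA(I-Q)=0.
\]

The following is Theorem~3 of \citet{YS11}, with the role of ties made explicit and a description of all solutions added.

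\begin{theorem}
\label{main}
Fix $0\le k\le r$ and, under the SB assumption, consider
\begin{equation}
\label{prob}
\min_{X:~\rank X\le k}\aui{A-BXC}.
\end{equation}
\begin{enumerate}
\item[(a)] A matrix $X$ of rank at most $k$ is a solution iff $BXC$ is a $k$-truncation of $M$.
\item[(b)] For every $k$-truncation, $X^\star:=B^\dag M_{(k)}C^\dag$ is a solution, and it has smaller Frobenius norm than any other $X$ with $BXC=M_{(k)}$. Minimum Frobenius norm solutions of (\ref{prob}) exist, and all have this form.
\item[(c)] $X^\star$ is unique, that is, independent of the truncation, iff $\sigma_k\ne\sigma_{k+1}$. In that case it is the only minimum Frobenius norm solution.
\end{enumerate}
\end{theorem}

The work is done by the next proposition.

\begin{proposition}
\label{key}
Under the SB assumption, let $\rank X\le k\le r$ and let $M_{(k)}$ be any $k$-truncation of $M$. There are random unitary matrices $U,V$ such that
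\begin{equation}
\label{avg}
A-M_{(k)}=\E\big[\,U(A-BXC)V\,\big].
\end{equation}
If moreover $\fro{A-BXC}=\fro{A-M_{(k)}}$, then $BXC$ is itself a $k$-truncation of $M$.
\end{proposition}

\begin{remark}
Majorization theory would deduce the existence of an average like (\ref{avg}) from the norm inequalities. Here the average is written down first, and the inequalities follow from it. The same reasoning applies to any convex unitarily invariant function.
\end{remark}

\begin{remark}
The earlier theorems are consequences. Taking $B$ and $C$ to be identities gives the Eckart-Young-Mirsky theorem with its uniqueness clause. For arbitrary $A$ we have
\[
\fro{A-BXC}^2=\fro{A-M}^2+\fro{M-BXC}^2,
\]
and SB always holds with $M$ in place of $A$. This gives the Frobenius norm solution of \citet{Sondermann86} and \citet{FT07}.
\end{remark}

The original statement calls $X^\star$ a minimum Frobenius norm solution, unique iff $\sigma_k\ne\sigma_{k+1}$. Two examples show why this has to be understood as in (b) and (c).

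\begin{example}
Let $A=C=I_2$, $B=\diag(2,1)$ and $k=1$. The solutions are $B^{-1}ww^*$ for unit vectors $w$, with squared Frobenius norm $|w_1|^2/4+|w_2|^2$. So under a tie the truncation must be chosen suitably to attain the minimum norm, as \citet{CL24} observed for the Frobenius problem. Moreover, only $\diag(1/2,0)$ attains it. A tie therefore need not produce several minimum norm solutions.
\end{example}

\begin{example}
Let $A=C=1$, $B=(1\;\;0)$ and $k=1$. Although $\sigma_1\ne\sigma_2$, every $X=(1\;\;x)^\top$ is a solution. What the gap characterizes is thus the uniqueness of $X^\star$, or equivalently of the optimal product $BXC$.
\end{example}

\section{Subspace Clustering}

In subspace clustering one reconstructs the columns of a data matrix $D$ from one another, $D\approx DZ$, and uses the entries of $Z$ as affinities between points. Theorem~\ref{main} yields the closed-form solution of \citet{YS11}, and here ties have no effect on its norm.

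\begin{corollary}
Fix $0\le k\le\rank D$. The minimum Frobenius norm solutions of
\[
\min_{Z:~\rank Z\le k}\aui{D-DZ}
\]
are exactly the matrices $\sum_{i\le k}v_iv_i^*$ obtained from the thin SVDs $D=\sum_i\sigma_iu_iv_i^*$. There is only one iff $\sigma_k\ne\sigma_{k+1}$.
\end{corollary}
\textbf{Proof:} Take $A=B=D$ and $C=I$, so that SB holds and $M=D$. Every truncation gives $D^\dag D_{(k)}=\sum_{i\le k}v_iv_i^*$, whose Frobenius norm is $\sqrt{k}$. Apply parts (b) and (c) of Theorem~\ref{main}. \eproof

\medskip
For $k=\rank D$ this is $D^\dag D$, the shape interaction matrix of \citet{CK98}.

\section{Conclusion}

We have proved the generalized Eckart-Young-Mirsky theorem of Yu and Schuurmans from the SVD, a dimension count and the triangle inequality. One matrix is optimal under all unitarily invariant norms because its residual is an average of unitary transforms of every other residual.

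\appendix
\section*{Appendix: Proofs of the Main Results}

\section{Preliminaries}

Fix an SVD (\ref{svd}) that produces the given truncation $M_{(k)}$. Since $M=PMQ$, its singular vectors extend to orthonormal bases $u_1,\dots,u_s$ of $\ran P$ and $v_1,\dots,v_t$ of $\ran Q$. Put $N:=A-M$. The SB assumption says that $PN=0$ and $NQ=0$.

\section{Proofs}

\textbf{Proof of Proposition~\ref{key}:} Let $Y:=BXC$, so that $Y=PYQ$ and $\rank Y\le k$.

\medskip
\emph{Step 1: a large diagonal.} For $j=k+1,\dots,r$ in turn, choose a unit vector
\[
y_j=\sum_{i\le j}c_{ij}v_i\quad\text{with}\quad Yy_j=0\quad\text{and}\quad y_j\perp y_{k+1},\dots,y_{j-1}.
\]
This is possible because it imposes at most $k+(j-1-k)=j-1$ independent homogeneous linear conditions on $j$ coefficients. The vectors $x_j:=\sum_{i\le j}c_{ij}u_i$ have the same coefficients, so they too are orthonormal. Keeping the indices, extend the two families to orthonormal bases $x_1,\dots,x_s$ of $\ran P$ and $y_1,\dots,y_t$ of $\ran Q$. With $z_{ij}:=x_i^*(M-Y)y_j$ we have
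\begin{equation}
\label{expand}
A-Y=N+\sum_{i,j}z_{ij}\,x_iy_j^*,
\end{equation}
and for $k<j\le r$,
\begin{equation}
\label{diagonal}
z_{jj}=x_j^*My_j=\sum_{i\le j}\sigma_i|c_{ij}|^2\ge\sigma_j.
\end{equation}

\emph{Step 2: random signs.} For $j\le\max\{s,t\}$ take mutually independent random signs $\varepsilon_j,\delta_j\in\{-1,1\}$. All have mean zero, except that $\E[\delta_j]=\sigma_j/z_{jj}$ for $k<j\le r$. Such signs exist because this ratio lies in $(0,1]$ by (\ref{diagonal}). The matrices
\[
U:=(I-P)+\sum_{i\le s}\varepsilon_i\,u_ix_i^*,\qquad
V:=(I-Q)+\sum_{j\le t}\varepsilon_j\delta_j\,y_jv_j^*
\]
map orthonormal bases to orthonormal bases, so they are unitary. Also $UNV=N$, since $PN=0$ and $NQ=0$. As $\E[\varepsilon_i\varepsilon_j]$ is $1$ for $i=j$ and $0$ otherwise, (\ref{expand}) gives
\begin{align*}
\E\big[U(A-Y)V\big]
&=N+\sum_{i,j}\E[\varepsilon_i\varepsilon_j]\,\E[\delta_j]\,z_{ij}\,u_iv_j^*\\
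&=N+\sum_{j=k+1}^r\sigma_ju_jv_j^*\;=\;A-M_{(k)}.
\end{align*}

\emph{Step 3: equality.} Suppose $\fro{A-Y}=\fro{A-M_{(k)}}$. Squaring and cancelling $\fro{N}^2$ gives $\sum_{i,j}|z_{ij}|^2=\sum_{j=k+1}^r\sigma_j^2$. Hence (\ref{diagonal}) is an equality for each $k<j\le r$, and all other $z_{ij}$ vanish:
\begin{equation}
\label{split}
M=Y+\sum_{j=k+1}^r\sigma_jx_jy_j^*.
\end{equation}
Equality in (\ref{diagonal}) forces $c_{ij}=0$ unless $\sigma_i=\sigma_j$. Thus $M^*x_j=\sigma_jy_j$, and (\ref{split}) gives $Y^*x_j=0$ for $k<j\le r$. Since also $Yy_j=0$, substituting a thin SVD of $Y$ into (\ref{split}) yields a thin SVD of $M$, up to the order of its terms. The displayed sum accounts for $\sigma_{k+1},\dots,\sigma_r$, so $Y$ accounts for $\sigma_1,\dots,\sigma_k$. That is, $Y$ is a $k$-truncation of $M$. \eproof

\bigskip
\noindent\textbf{Proof of Theorem~\ref{main}:} Every truncation satisfies $PM_{(k)}Q=M_{(k)}$. Hence $BX^\star C=M_{(k)}$, and clearly $\rank X^\star\le k$.

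\medskip
(a) For every feasible $X$ and every unitarily invariant norm, (\ref{avg}) and the triangle inequality give
\[
\ui{A-M_{(k)}}\le\E\,\ui{U(A-BXC)V}=\ui{A-BXC}.
\]
So a feasible $X$ is a solution whenever $BXC$ is a $k$-truncation, and in particular $X^\star$ is one. Conversely, any solution has the same Frobenius error as $X^\star$, and the second claim of Proposition~\ref{key} applies.

\medskip
(b) We use the standard projection argument \citep{Penrose56}. If $BXC=M_{(k)}$, then $X^\star=(B^\dag B)X(CC^\dag)$ is an orthogonal projection of $X$ in the Frobenius inner product. Hence $\fro{X^\star}<\fro{X}$ unless $X=X^\star$. The solution set of (\ref{prob}) is nonempty and closed, so it has elements of minimum Frobenius norm. By (a) and the last inequality, each equals $X^\star$ for some truncation.

\medskip
(c) Since $BX^\star C=M_{(k)}$, the matrix $X^\star$ is unique iff the truncation is. If $\sigma_k=\sigma_{k+1}$, then $1\le k<r$, and exchanging terms $k$ and $k+1$ of (\ref{svd}) changes the truncation. If $\sigma_k>\sigma_{k+1}$, every $k$-truncation equals $M\Pi$, where $\Pi$ is the orthogonal projection onto the sum of the eigenspaces of $M^*M$ with eigenvalue greater than $\sigma_{k+1}^2$. The final claim now follows from (b). \eproof

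\end{document}
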